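# The number of modes of the first effective catastrophe time in birth-death processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the density $d_j$ of the first effective catastrophe time of a non-explosive birth-death process started at $j$, when catastrophes to the levels $0,\dots,r$ arrive at constant rates and the rate to level $r$ is positive. For $n\ge1$, the largest number of sign changes of $d_j^{(n)}$, over all birth, death and catastrophe rates, is exactly $\min\{j+r+1,\ 2r+2+2\lfloor n/2\rfloor\}$. In particular $d_j$ has at most $r+2$ modes. For $j>r$ we construct birth and death rates attaining these numbers for any given catastrophe rates. For two-type catastrophes with any two positive rates, the largest number of modes is two if $j\le1$ and three if $j\ge2$. The total increase of $d_j$ is at most the total catastrophe rate, and this is sharp for $j>r$.

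AMS Subject Classification: Primary 60J27; Secondary 60J35, 60E05.

## 1. Introduction

The random times attached to a birth-death process are usually described by Laplace transforms, which can be inverted only for special rates. It is therefore useful to know which features of their densities hold for all rates. For the general theory, see Anderson [1] and Karlin and McGregor [7].

For processes with catastrophes, a basic random time is that of the first catastrophe which changes the state. Di Crescenzo et al. [2] found its Laplace transform when every catastrophe leads to the bottom state. Li [12] allowed two types of catastrophe, leading to $0$ and to $1$, and expressed the transform and the first two moments through the resolvent of the process without catastrophes. Kataria and Pote [8] treated time-changed versions of the one-type model. This time is also the lifetime of a birth-death process with killing. For such processes, van Doorn and Zeifman [15] gave the spectral representation, and Hsiau, Chen and Yao [4] compared the lifetimes from different initial states.

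Much more is known about the shape of first passage time densities. Rösler [14] and Keilson [9] proved that they are unimodal, and Yamazato [16] characterized the upward passage time laws. Jedidi and Simon [5] counted the sign changes of all derivatives of hitting densities. Kwaśnicki [10] and Kwaśnicki and Simon [11] described all bell-shaped functions, that is, those whose $n$th derivative changes sign $n$ times. Passage times correspond to killing at a boundary state only. We know of no analogous result for effective catastrophes.

This paper determines how far the results of [2] and [12] can be strengthened in this direction. Unimodality fails, but the number of modes is bounded independently of the birth and death rates. We find the exact maximal number of sign changes of every derivative of the density (Corollary 4.1). When the process starts above all the catastrophe levels, we also obtain the sharp bound on the total depth of the valleys, and show that the positive modes can be placed in prescribed intervals, up to a small common scale factor. The same construction shows that, for $i\ne j$, the largest number of local maxima in time of an ordinary birth-death transition probability from $j$ to $i$ is $\min(i,j)+1$.

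The upper bounds, in Sections 2 and 3, use the classical method of counting sign changes in a spectral expansion; see Karlin [6]. The main work is the construction of extremal processes in Section 4. The model is as follows.

**Definition 1.1.** Let $\hat Q=(\hat q_{ik})$ be the conservative $q$-matrix of a non-explosive birth-death process $\{\hat N_t\}$ on $\mathbf Z_+$, with birth rates $\lambda_i>0$ $(i\ge0)$ and death rates $\mu_i>0$ $(i\ge1)$. Let $r\ge0$, $\alpha_0,\dots,\alpha_{r-1}\ge0$ and $\alpha_r>0$. Put $\alpha_i=0$ for $i>r$ and $\gamma=\alpha_0+\dots+\alpha_r$. The Markov chain with $q$-matrix
$$
q_{ik}=\hat q_{ik}+\alpha_k-\gamma\delta_{ik}
$$
is called a *birth-death process with catastrophes to the levels $0,\dots,r$*. A catastrophe of type $k$ arrives at rate $\alpha_k$ and puts the process in state $k$. It is *effective* if the process was not already there. We write $C_j$ for the time of the first effective catastrophe when the initial state is $j$, and $d_j$ for its density.

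**Remark 1.1.** The model of [2] is the case $r=0$. The two-type model of [12] is the case $r=1$, $\alpha_0=\alpha$, $\alpha_1=\beta$. A *mode* of $d_j$ is a point of local maximum on $[0,\infty)$, so $t=0$ may be a mode. We write $Z(f)$ for the number of sign changes of $f$ on $(0,\infty)$, and put
$$
K_n(j,r)=\min\{\,j+r+1,\ 2r+2+2\lfloor n/2\rfloor\,\}.
$$

## 2. Sign changes of the transition function

We first allow arbitrary bounded killing rates $\kappa_i\ge0$. Put $L=\hat Q-\operatorname{diag}(\kappa_i)$ and
$$
h_{j,i}(t)=E_j\Big[e^{-\int_0^t\kappa_{\hat N_u}du};\ \hat N_t=i\Big],\qquad d_j(t)=\sum_i h_{j,i}(t)\kappa_i. \tag{2.1}
$$
Thus $h_{j,i}$ is the transition function of the killed process, $d_j$ is the density of its lifetime, and $d_j(0)=\kappa_j$. The Laplace transform of $h_{j,i}$ is denoted by $\phi_{j,i}(s)$. When there is no killing we write $\hat p_{j,i}$ for $h_{j,i}$. The same notation is used for a *finite chain*, meaning a chain on $\{0,\dots,\ell\}$ with $\lambda_\ell=0$ and positive rates between neighbouring states.

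Let $m_0=1$ and $m_i=\lambda_0\cdots\lambda_{i-1}/(\mu_1\cdots\mu_i)$. Then $m_jh_{j,i}=m_ih_{i,j}$, and the spectral theorem gives
$$
h_{j,i}(t)=\int_{[0,\infty)}e^{-xt}\,\nu_{j,i}(dx), \tag{2.2}
$$
where $\nu_{j,i}$ is a finite signed measure and $\nu_{i,i}$ is a probability measure. In particular $h_{j,i}$ is analytic on $(0,\infty)$. For a finite chain, (2.2) takes the form
$$
h_{j,i}(t)=m_i\sum_{k=0}^{\ell}\rho_kR_j(x_k)R_i(x_k)e^{-x_kt}, \tag{2.3}
$$
where $0\le x_0<\dots<x_\ell$, $\rho_k>0$, and $R_i$ is a real polynomial of degree $i$; see [7, 15].

We write $f_M\Rightarrow f$ for convergence in the sense of distributions on $(0,\infty)$. The following facts will be used throughout.

**Lemma 2.1.**

(i) *A nonzero real sum $\sum_kc_ke^{-x_kt}$ with $x_0<\dots<x_\ell$ has at most as many real zeros, counted with multiplicity, as the sequence $(c_k)$ has sign changes.*

(ii) *If $f_M,f\ge0$ have finite Laplace transforms for $s>0$, and those of $f_M$ converge pointwise to that of $f$, then $f_M\Rightarrow f$.*

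(iii) *Let $f_M,f$ be smooth on $(0,\infty)$ with $f_M\Rightarrow f$, and let $n\ge0$, $t>0$, $\eta>0$. For all large $M$ there is $t'$ with $|t'-t|<\eta$ and $|f_M^{(n)}(t')-f^{(n)}(t)|<\eta$. In particular, $Z(f^{(n)})\le\liminf_M Z(f_M^{(n)})$.*

(iv) *If a process on $\mathbf Z_+$ is truncated to $\{0,\dots,M\}$, its functions $h_{j,i}$ and $d_j$ converge to the original ones in the sense $\Rightarrow$ as $M\to\infty$. The same holds if a finite chain is extended to $\mathbf Z_+$ by $\lambda_\ell=1/M$ and $\lambda_i=\mu_i=1$ $(i>\ell)$, with fixed bounded killing rates.*

*Proof.* Part (i) is Descartes' rule for exponential sums [13, Part V, Problem 77]. Part (ii) follows from the extended continuity theorem [3, Section XIII.1].

For (iii), take a smooth probability density $\psi$ supported in a short interval around $t$. Then $\int\psi f_M^{(n)}\to\int\psi f^{(n)}$. The limit is close to $f^{(n)}(t)$, and $\int\psi f_M^{(n)}$ is a value of $f_M^{(n)}$ in that interval.

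For (iv), couple the two processes until the first jump out of the finite state space. The probability of such a jump before time $t$ tends to $0$: by non-explosion in the first case, and because it is at most $t/M$ in the second. The functions therefore converge pointwise and boundedly. $\square$

The next theorem contains the basic zero count.

**Theorem 2.1.** *For $i\ne j$ and $n\ge1$,*
$$
Z(h_{j,i}^{(n)})\le\min\{\,i+j,\ 2\min(i,j)+n\,\}.
$$
*In particular, $h_{j,i}$ and $\hat p_{j,i}$ have at most $\min(i,j)+1$ local maxima.*

*Proof.* By Lemma 2.1(iii) and (iv), we may assume that the chain is finite. Since $h_{j,i}$ is bounded and not constant, $h_{j,i}^{(n)}\not\equiv0$. The polynomial $R_jR_i$ has degree $i+j$, so by (2.3) and Lemma 2.1(i), $h_{j,i}^{(n)}$ has at most $i+j$ real zeros.

Also $h_{j,i}^{(k)}(0)=(L^k)_{ji}=0$ for $k<|i-j|$. Hence at least $(|i-j|-n)^+$ of the zeros lie at the origin, which gives the bound. The last assertion follows from the case $n=1$ and $h_{j,i}(0)=0$. $\square$

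When $i=0$ and only state $0$ is killed, this is the known bound for passage time densities; compare [5, 9, 14]. Theorem 4.4 below shows that the bound on the number of maxima is sharp for every $i\neq j$.

## 3. The density of the first effective catastrophe time

In state $i$, effective catastrophes arrive at rate
$$
\kappa_i=\gamma-\alpha_i. \tag{3.1}
$$
So $C_j$ is the lifetime of the process killed at these rates, and its density is given by (2.1). In this section we assume (3.1). The statements also hold for finite chains with $\ell>r$. Put
$$
S_j(t)=P(C_j>t),\qquad g_j(t)=\sum_{i=0}^r\alpha_ih_{j,i}(t).
$$

**Lemma 3.1.** *The function $d_j$ is continuous on $[0,\infty)$, and analytic on $(0,\infty)$ with $0<d_j\le\gamma$ there. It satisfies*
$$
d_j=\gamma S_j-g_j,\qquad d_j'+\gamma d_j=-g_j'. \tag{3.2}
$$
*For every $n\ge0$, we have $d_j^{(n)}(t)\to0$ as $t\to\infty$, and*
$$
Z(d_j^{(n+1)})\ge Z(d_j^{(n)}). \tag{3.3}
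$$
*If $Z(d_j')<\infty$, then $d_j$ has exactly $\lfloor Z(d_j')/2\rfloor+1$ modes.*

*Proof.* The first identity in (3.2) follows from (2.1) and $S_j=\sum_ih_{j,i}$. The second follows from $S_j'=-d_j$. Together with (2.1) and (2.2), these give the continuity, analyticity and bounds.

At most one $\kappa_i$ vanishes, and the others are bounded away from $0$. An irreducible chain with at least two states spends infinite time outside any given state, so $S_j(t)\to0$ and hence $d_j(t)\to0$. By (2.2), $g_j^{(n)}(t)\to0$ for $n\ge1$. Induction in (3.2) now gives $d_j^{(n)}(t)\to0$.

If $d_j^{(n)}$ has alternating signs at $t_0<\dots<t_k$, then $d_j^{(n+1)}$ has alternating signs at suitable points of $(t_0,t_1),\dots,(t_{k-1},t_k),(t_k,\infty)$. This proves (3.3).

Finally, $[0,\infty)$ splits into $Z(d_j')+1$ intervals on which $d_j$ is alternately strictly increasing and strictly decreasing. It decreases on the last one, which gives the number of modes. $\square$

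We can now bound the number of sign changes of every derivative.

**Theorem 3.1.** *For all $j\ge0$ and $n\ge1$,*
$$
Z(d_j^{(n)})\le K_n(j,r).
$$
*In particular, $d_j$ has at most $\min\{\lfloor(j+r+3)/2\rfloor,\ r+2\}$ modes.*

*Proof.* Again we may assume that the chain is finite. By (2.3),
$$
g_j(t)=\sum_k\rho_kP(x_k)e^{-x_kt},\qquad P=R_j\sum_{i=0}^r\alpha_im_iR_i, \tag{3.4}
$$
and $P$ has degree $j+r$. Write $d_j(t)=\sum_kc_ke^{-x_kt}$. Then (3.2) gives
$$
(\gamma-x_k)c_k=x_k\rho_kP(x_k).
$$

If no $x_k$ equals $\gamma$, each nonzero $c_k$ has the sign of $(\gamma-x_k)P(x_k)$. So $(c_k)$ has at most $j+r+1$ sign changes.

If $x_{k_0}=\gamma$, then $P(x)=(\gamma-x)P_1(x)$ with $\deg P_1=j+r-1$, and $c_k=x_k\rho_kP_1(x_k)$ for $k\ne k_0$. The single term $c_{k_0}$ adds at most two sign changes, so there are again at most $j+r+1$.

In both cases Lemma 2.1(i) yields
$$
Z(d_j^{(n)})\le j+r+1.
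$$
If $j\le r+n$, then $j+r+1\le2r+2+2\lfloor n/2\rfloor$ and we are done.

Let $j\ge r+n+1$. The function $g_j$ is bounded and not constant, so $g_j^{(n+1)}\not\equiv0$. By (3.4), $g_j^{(n+1)}$ has at most $j+r$ real zeros. Since $g_j^{(k)}(0)=0$ for $k<j-r$, at least $j-r-n-1$ of them lie at the origin. Hence at most $2r+n+1$ are positive. By (3.2),
$$
\big(e^{\gamma t}d_j^{(n)}\big)'=-e^{\gamma t}g_j^{(n+1)},
$$
and Rolle's theorem gives $Z(d_j^{(n)})\le2r+n+2$.

It remains to show that this number of sign changes is even. By (3.2),
$$
d_j^{(k)}(0)=(-1)^k\gamma^{k+1},\qquad 0\le k<j-r. \tag{3.5}
$$
Since $d_j$ is positive and tends to $0$, the first nonzero term of its expansion has $c_k>0$ and $x_k>0$. Thus, for every finite chain, every initial state and every $n$,
$$
(-1)^nd_j^{(n)}(t)>0\quad\text{for all large }t. \tag{3.6}
$$
So $d_j^{(n)}$ has the same sign near $0$ and near $\infty$. Hence $Z(d_j^{(n)})$ is even, and at most $2r+2+2\lfloor n/2\rfloor$. The bound on the modes follows from Lemma 3.1. $\square$

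The size of the oscillations is bounded as well.

**Theorem 3.2.** *For every $j\ge0$, $\ \int_0^\infty(d_j'(t))^+\,dt\le\gamma$.*

*Proof.* Let $F$ be the possibly defective distribution function of the first visit of the killed process to $i$, with a unit mass at $0$ if $i=j$. Then
$$
h_{j,i}(t)=F(t)-\int_{[0,t]}\big(1-h_{i,i}(t-u)\big)\,F(du).
$$
By (2.2), $h_{i,i}$ is nonincreasing. So $F$ and the integral are both nondecreasing in $t$, with values in $[0,1]$. Hence $\int_0^\infty(h_{j,i}')^-dt\le1$. By (3.2), $(d_j')^+\le\sum_i\alpha_i(h_{j,i}')^-$, and the result follows. $\square$

## 4. The construction of extremal processes

We now show that these bounds are sharp. Examples are built as finite chains and then extended to $\mathbf Z_+$ by Lemma 2.1(iv). The extended rates are bounded, so the process is non-explosive. By Lemma 2.1(iii), the extension can be chosen to keep any finite pattern of strict inequalities for the density and its derivatives, at nearby times.

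The first construction uses separation of time scales, an idea familiar from metastability. Its basic step adds a state in which the chain spends almost no time.

**Lemma 4.1.** *Take a finite chain with arbitrary killing rates, and a state $j$. Insert a new state $*$, with any killing rate $\kappa_*\ge0$, immediately to the left or to the right of $j$. The birth and death rates of the enlarged chain can be chosen, depending on $M$, so that its transition function $\tilde h$ satisfies*
$$
\sum_i\tilde h_{*,i}\,f_i\ \Rightarrow\ \sum_{i\ne*}h_{j,i}\,f_i\qquad(M\to\infty)
$$
*for every vector $f\ge0$. In particular, the lifetime density from $*$ converges to $d_j$ in the sense $\Rightarrow$, while its value at $t=0$ is $\kappa_*$.*

*Proof.* By symmetry we may insert $*$ on the left. If $j\ge1$, replace the two rates between $j-1$ and $j$ by
$$
\tilde q_{j-1,*}=\lambda_{j-1},\qquad \tilde q_{*,j-1}=M,\qquad \tilde q_{*,j}=M^2,\qquad \tilde q_{j,*}=\mu_jM.
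$$
Fix $s>0$ and let $u=(s-\tilde L)^{-1}f$, so that $0\le u\le\max f/s$. The equation at $*$ is
$$
(s+\kappa_*)u_*+M^2(u_*-u_j)+M(u_*-u_{j-1})=f_*.
$$
It gives first $u_*-u_j=O(1/M)$, and then $M(u_*-u_j)=u_{j-1}-u_j+O(1/M)$. Substitute these relations into the equations at $j-1$ and $j$. On the old states we obtain $(s-L)u=f+O(1/M)$. Hence $u_j$ and $u_*$ both tend to $\sum_{i\ne*}\phi_{j,i}(s)f_i$, and Lemma 2.1(ii) applies.

If $j=0$, take $\tilde q_{*,0}=M$ and $\tilde q_{0,*}=1$. Then $u_*-u_0=O(1/M)$, and we conclude in the same way. $\square$

Call an ordering $\sigma_0,\dots,\sigma_\ell$ of $\{0,\dots,\ell\}$ *outward* if each set $\{\sigma_0,\dots,\sigma_k\}$ consists of consecutive integers.

**Lemma 4.2.** *Let $\kappa_0,\dots,\kappa_\ell\ge0$, let $\sigma$ be an outward ordering, and let $\eta>0$. There are a finite chain with these killing rates and times $0=t_0<t_1<\dots<t_\ell$ such that*
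$$
|d_{\sigma_0}(t_k)-\kappa_{\sigma_k}|<\eta,\qquad 0\le k\le\ell.
$$

*Proof.* We use induction on $\ell$, the case $\ell=0$ being clear. Delete the state $\sigma_0$ and close the gap. Then $\sigma_1,\dots,\sigma_\ell$ is an outward ordering of the remaining states. The induction hypothesis gives a chain started at $\sigma_1$ and times $0=t_1<\dots<t_\ell$. By continuity, $t_1$ may be replaced by a small positive time.

The state $\sigma_0$ is a neighbour of $\sigma_1$, so we can put it back by Lemma 4.1. The density from $\sigma_0$ equals $\kappa_{\sigma_0}$ at time $0$. By Lemma 2.1(iii), for large $M$ it satisfies the other inequalities at times close to $t_1,\dots,t_\ell$. $\square$

We first apply this to initial states $j\le r$.

**Theorem 4.1.** *Let $j\le r$. Suppose that $\alpha_i>0$ for all $i<j$, and that the differences $\alpha_{i+1}-\alpha_i$, $j\le i\le r$, are nonzero and alternate in sign. Then there are bounded birth and death rates for which*
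$$
Z(d_j^{(n)})=j+r+1=K_n(j,r)\quad\text{for all }n\ge1.
$$

*Proof.* Take $\ell=j+r+1$ and the outward ordering which begins with $j,j+1,\dots,r+1$ and continues with the pairs $(j-k,\ r+1+k)$ for $k=1,\dots,j$. Along it the killing rates (3.1) rise and fall in turn, and the last of the $\ell$ steps is a rise to $\gamma$.

Apply Lemma 4.2 with small $\eta$ and extend the chain to $\mathbf Z_+$. The density makes the same $\ell$ alternating steps and then tends to $0$. So $Z(d_j')\ge\ell$, and the result follows from (3.3) and Theorem 3.1. $\square$

The same lemma gives modes of almost the greatest possible height.

**Theorem 4.2.** *Fix any catastrophe rates as in Definition 1.1, and let $j>r$ and $\eta>0$. There are bounded birth and death rates and times $0=t_0<\dots<t_{2r+2}$ at which $d_j$ is within $\eta$ of*
$$
\gamma,\ \ \gamma-\alpha_r,\ \ \gamma,\ \ \gamma-\alpha_{r-1},\ \ \gamma,\ \ \dots,\ \ \gamma-\alpha_0,\ \ \gamma,
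$$
*respectively. Consequently, the bound in Theorem 3.2 cannot be lowered for any $j>r$ and any catastrophe rates.*

*Proof.* Use the outward ordering which begins with $j,j-1,\dots,r$, continues with the pairs $(j+k,\ r-k)$ for $k=1,\dots,r$, and ends with $j+r+1$. Apply Lemma 4.2 and extend the chain to $\mathbf Z_+$. The total increase of $d_j$ is then at least $\gamma-2(r+1)\eta$. $\square$

Theorem 4.2 exhibits $r+2$ modes only when every $\alpha_i$ is positive, and it gives no control over their positions. The second construction removes both restrictions. We couple two chains weakly, and choose the upper one so that the zeros and poles of its resolvent almost cancel those contributed by the lower one. The small mismatches are then free parameters.

**Lemma 4.3.** *Let $\alpha_0,\dots,\alpha_r$ be as in Definition 1.1. There are numbers $0<x_0<y_1<x_1<\dots<y_r<x_r$ with the following property. Let*
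$$
w(t)=\sum_{k=0}^ru_ke^{-x_kt}+\sum_{k=1}^rv_ke^{-y_kt} \tag{4.1}
$$
*have arbitrary real coefficients, let $E\subset(0,\infty)$ be finite, and let $\eta>0$. Then there is an exponential sum $G$ with $G'(0)>0$ and $|G'-w|<\eta$ on $E$, and there are birth and death rates on $\{0,\dots,2r+2\}$, depending on $\varepsilon>0$, such that*
$$
\varepsilon^{-1}\sum_{i=0}^r\alpha_ih_{r+1,i}\ \Rightarrow\ G\qquad(\varepsilon\to0) \tag{4.2}
$$
*whenever the killing rates tend to $0$ with $\varepsilon$.*

*Proof.* *The lower chain.* Put $\lambda_0=\dots=\lambda_r=M$ and $\mu_1=\dots=\mu_r=1/M$. Let $T=(\hat q_{ik})_{0\le i,k\le r}$ and
$$
A(s)=\sum_{i=0}^r\big((s-T)^{-1}\big)_{ri}\,\alpha_i.
$$
The matrix $J=(M^{i-k}T_{ik})$ is symmetric and tridiagonal, with off-diagonal entries $1$. As $M\to\infty$, the matrix $J+MI$ tends to the adjacency matrix of a path. That matrix has simple eigenvalues, and its eigenvectors have nonzero last coordinates.

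Let $-x_0>\dots>-x_r$ be the eigenvalues of $J$, with orthonormal eigenvectors $e_k$. Then
$$
A(s)=\sum_{k=0}^r\frac{e_k(r)\sum_i\alpha_iM^{i-r}e_k(i)}{s+x_k}.
$$
The $k$th numerator is $\alpha_re_k(r)^2+O(1/M)$. Fix $M$ so large that all these numerators and all $x_k$ are positive. Then $A$ has a zero between any two consecutive poles. Since $sA(s)\to\alpha_r$ as $s\to\infty$, we obtain
$$
A(s)=\alpha_r\frac{\prod_{k=1}^r(s+y_k)}{\prod_{k=0}^r(s+x_k)},\qquad 0<x_0<y_1<x_1<\dots<y_r<x_r.
$$
These numbers do not depend on $w$.

*The function $G$.* For small $\delta>0$ put
$$
W_\delta(s)=\frac1\delta\prod_{k=0}^r\frac{s+x_k+\delta u_k}{s+x_k}\ \prod_{k=1}^r\frac{s+y_k}{s+y_k-\delta v_k}.
$$
As $\delta\to0$, the residues of $W_\delta$ at $-x_k$ and $-y_k+\delta v_k$ tend to $u_k$ and $v_k$. So $W_\delta-1/\delta$ is the Laplace transform of an exponential sum $w_\delta$, and $w_\delta\to w$ uniformly on bounded intervals.

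Let $G$ be the exponential sum with Laplace transform $W_\delta(s)/(s(1+\delta s))$. Then $G(0)=0$ and
$$
G'(t)=\delta^{-2}e^{-t/\delta}+\int_0^t\delta^{-1}e^{-\tau/\delta}\,w_\delta(t-\tau)\,d\tau.
$$
Thus $G'(0)>0$, and $G'(t)\to w(t)$ as $\delta\to0$ for each $t>0$. Fix $\delta$ so small that $|G'-w|<\eta$ on $E$ and
$$
0<x_0+\delta u_0<y_1-\delta v_1<\dots<y_r-\delta v_r<x_r+\delta u_r<1/\delta. \tag{4.3}
$$

*The upper chain.* The transform of $G$ equals $cA(s)B(s)$, where $c=1/(\delta^2\alpha_r)$ and
$$
B(s)=\frac{\prod_{k=0}^r(s+x_k+\delta u_k)}{s\,(s+1/\delta)\prod_{k=1}^r(s+y_k-\delta v_k)}.
$$
By (4.3), the zeros and poles of $B$ interlace. Hence
$$
B(s)=\sum_{k=0}^{r+1}\frac{p_k}{s+z_k},\qquad 0=z_0<\dots<z_{r+1},\quad p_k>0,\quad \sum_kp_k=1.
$$
Both $A$ and $B$ have positive residues, so $G\ge0$.

It is classical that such a function $B$ is the diagonal resolvent entry, at the lowest state, of a birth-death chain on $r+2$ states without killing; compare [7]. Indeed, take the Jacobi matrix $J'$ with positive off-diagonal entries whose spectral measure at the first coordinate is the measure with masses $p_k$ at $-z_k$. Its largest eigenvalue is $0$, and by the Perron–Frobenius theorem it has a positive eigenvector $\xi$ for this eigenvalue. Then $(J'_{ik}\xi_k/\xi_i)$ is the required $q$-matrix. Place this chain on $\{r+1,\dots,2r+2\}$.

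*The coupling.* Join the two chains by the birth rate $\lambda_r=M$ and the death rate $\mu_{r+1}=c\varepsilon$. Let $T_\varepsilon=T-\operatorname{diag}(\kappa_0,\dots,\kappa_r)$. The forward equations at the states $0,\dots,r$ give
$$
\sum_{i=0}^r\alpha_i\phi_{r+1,i}(s)=c\varepsilon\,\phi_{r+1,r+1}(s)\sum_{i=0}^r\big((s-T_\varepsilon)^{-1}\big)_{ri}\,\alpha_i.
$$
As $\varepsilon\to0$, the last sum tends to $A(s)$. The upper states form a closed class in the limit, so $\phi_{r+1,r+1}(s)\to B(s)$. Now (4.2) follows from Lemma 2.1(ii). $\square$

We can now attain the bounds of Theorem 3.1 for all derivatives at once, with the catastrophe rates given in advance.

**Theorem 4.3.** *Fix any catastrophe rates as in Definition 1.1. Let $j>r$ and $0<a_0<b_0<a_1<\dots<a_r<b_r$. For every sufficiently small $\varepsilon>0$ there are bounded birth and death rates such that*
$$
Z(d_j^{(n)})=K_n(j,r)\quad\text{for all }n\ge1, \tag{4.4}
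$$
*and $d_j$ has exactly $r+2$ modes: one at $0$ and one in each interval $(\varepsilon a_k,\varepsilon b_k)$.*

*Proof.* *Step 1: a finite chain for $j=r+1$.* Choose one point in each interval $(a_k,b_k)$ and one in each gap $(b_{k-1},a_k)$. By Lemma 2.1(i), a nonzero function of the form (4.1) has at most $2r$ real zeros. So such functions interpolate arbitrary values at $2r+1$ points, and we can choose $w$ so that $\gamma^2+w$ vanishes at the chosen points.

By Lemma 2.1(i) again, these zeros of $\gamma^2+w$ are simple and there are no others. Since $\gamma^2+w$ is positive for large $t$, it is negative at each $a_k$ and positive at each $b_k$. Lemma 4.3 gives $G$ such that $\gamma^2+G'$ has these same signs and is positive at $0$.

Give the chain of Lemma 4.3 the catastrophe rates $\varepsilon\alpha_i$, and put $f_\varepsilon=\sum_i\alpha_ih_{r+1,i}$. We have $e^{-\varepsilon\gamma t}\le S_{r+1}(t)\le1$. So (3.2) and (4.2) give
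$$
\varepsilon^{-1}d_{r+1}=\gamma S_{r+1}-f_\varepsilon\Rightarrow\gamma,\qquad
-\varepsilon^{-2}d_{r+1}'=\gamma\varepsilon^{-1}d_{r+1}+\varepsilon^{-1}f_\varepsilon'\Rightarrow\gamma^2+G'.
$$
Apply Lemma 2.1(iii), and then multiply all rates by $1/\varepsilon$. For every sufficiently small $\varepsilon$ we obtain a finite chain, with catastrophe rates $\alpha_i$ and $j=r+1$, which has the following property.

**(P)** There are points $0<\tau<a_0'<b_0'<\dots<a_r'<b_r'$, with $a_k',b_k'\in(\varepsilon a_k,\varepsilon b_k)$, such that $d_j'(\tau)<0$ and $d_j'(a_k')>0>d_j'(b_k')$ for all $k$.

Hence $Z(d_j')\ge2r+2=K_n(r+1,r)$, and (4.4) follows from (3.3) and Theorem 3.1. From now on $\varepsilon$ is fixed.

*Step 2: from $j$ to $j+1$.* Let $j=r+m$ with $m\ge1$, and suppose that $d=d_j$ satisfies (P) and (4.4) for some finite chain. By Lemma 4.1, insert a state with killing rate $\gamma$ immediately to the right of $j$. After relabelling, this is state $j+1$ of a chain satisfying (3.1). The density $\tilde d$ from this state satisfies $\tilde d\Rightarrow d$, so (P) holds for $\tilde d$ when $M$ is large.

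By (4.4), both $d^{(m)}$ and $d^{(m+1)}$ have $2r+m+1$ sign changes. By (3.6), the sign pattern of $d^{(m)}$ therefore begins with $-$, and that of $d^{(m+1)}$ begins with $+$. Moreover, (3.2) and (3.5) give
$$
d^{(m)}(0)=(-1)^m\gamma^{m+1}-\alpha_r\mu_{r+1}\cdots\mu_j\ <\ (-1)^m\gamma^{m+1}=\tilde d^{(m)}(0). \tag{4.5}
$$
Neither side depends on $M$. We distinguish three cases.

(a) *$n\ge m+1$.* Choose $2r+m+2$ points at which $d^{(m+1)}$ has alternating signs, beginning with $+$. By (4.5), there is $\theta>0$, smaller than all these points, with $d^{(m)}(\theta)<\tilde d^{(m)}(0)$. By Lemma 2.1(iii), for large $M$ the function $\tilde d^{(m+1)}$ has the same alternating signs near the chosen points, and $\tilde d^{(m)}(\theta')<\tilde d^{(m)}(0)$ for some $\theta'$ near $\theta$. So $\tilde d^{(m+1)}$ is negative somewhere in $(0,\theta')$, which adds a sign change. By (3.3),
$$
Z(\tilde d^{(n)})\ge2r+m+2\ge K_n(j+1,r)\quad\text{for all }n\ge m+1.
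$$

(b) *$n=m$ and $m$ is even.* Here $\tilde d^{(m)}(0)>0$, while the pattern inherited from $d^{(m)}$ begins with $-$. So $Z(\tilde d^{(m)})\ge2r+m+2\ge K_m(j+1,r)$ for large $M$.

(c) *$n<m$, or $n=m$ and $m$ is odd.* Here $2+2\lfloor n/2\rfloor\le m+1$, so $K_n(j+1,r)=K_n(j,r)$. Lemma 2.1(iii) gives $Z(\tilde d^{(n)})\ge K_n(j+1,r)$ for large $M$.

Only finitely many conditions have been placed on $M$. With Theorem 3.1, this proves (4.4) for $j+1$.

*Step 3: extension to $\mathbf Z_+$.* The extension can be chosen to keep (P) and the inequalities $Z(d_j^{(n)})\ge K_n(j,r)$ for $1\le n\le j-r$. Since $K_n(j,r)$ is constant for $n\ge j-r$, (3.3) and Theorem 3.1 give (4.4) for all $n$. Finally, (P) accounts for all $2r+2$ sign changes of $d_j'$, which locates the modes. $\square$

**Remark 4.1.** Theorem 4.3 allows $\alpha_0=\dots=\alpha_{r-1}=0$. A single type of catastrophe, to level $r$, can therefore produce $r+2$ modes, and there is no bound in terms of the number of types alone. The theorem also shows that the ratios of the positive modes can be arbitrarily close to $1$. Unlike Theorem 4.2, it gives no lower bound on the depth of the valleys.

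Without killing, Lemma 4.3 shows that the number of maxima in Theorem 2.1 is attained.

**Theorem 4.4.** *For any $i\ne j$ there are bounded birth and death rates for which $\hat p_{j,i}$ has exactly $\min(i,j)+1$ local maxima.*

*Proof.* By reversibility we may assume $j>i$. Use Lemma 4.3 with $r=i$, $(\alpha_0,\dots,\alpha_r)=(0,\dots,0,1)$ and no killing. Choose a nonzero $w$ of the form (4.1) which vanishes at $1,2,\dots,2r$. By Lemma 2.1(i), these zeros are simple and there are no others. Choose its sign so that $w(1/2)<0$, and let $E=\{k+1/2:0\le k\le2r\}$.

For small $\eta$ we get $Z(G')\ge2r+1$, because $G'(0)>0$. Hence $Z(\hat p_{r+1,r}')\ge2r+1$ for small $\varepsilon$. Apply Lemma 4.1 a total of $j-r-1$ times, with $f$ the indicator of state $r$, each time inserting an unkilled state to the right of the initial state. Then extend the chain to $\mathbf Z_+$. This gives $Z(\hat p_{j,r}')\ge2r+1$, and equality holds by Theorem 2.1. Since $\hat p_{j,r}(0)=0$, there are exactly $r+1$ local maxima. $\square$

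We close by collecting the exact values, including those for the models of Li [12] and Di Crescenzo et al. [2].

**Corollary 4.1.** *Let $j\ge0$ and $n\ge1$.*

(i) *For each $r\ge0$, the maximum of $Z(d_j^{(n)})$ over all processes in Definition 1.1 is $K_n(j,r)$.*

(ii) *Fix two-type catastrophe rates $\alpha,\beta>0$. The maximum of $Z(d_j^{(n)})$ over all non-explosive birth and death rates is $\min\{j+2,\ 4+2\lfloor n/2\rfloor\}$. The largest number of modes is two if $j\le1$ and three if $j\ge2$.*

(iii) *Fix $\alpha>0$ and $\beta=0$. The corresponding maximum is $\min\{j+1,\ 2+2\lfloor n/2\rfloor\}$. The largest number of modes is one if $j=0$ and two if $j\ge1$.*

*Proof.* The upper bounds are Theorem 3.1, and Theorem 4.3 attains them whenever $j>r$. For (i) with $j\le r$, use Theorem 4.1 with $\alpha_i=2+(-1)^{r-i}$ for $0\le i\le r$. Theorem 4.1 also covers $j=1$ in (ii) and $j=0$ in (iii), since in both cases $j=r$.

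It remains to treat $j=0$ in (ii). Take $\lambda_0=\beta^2(\alpha+\beta)/\alpha^2$, $\lambda_1=M$, $\mu_2=1/M$, and all other birth and death rates equal to $1$. Since $\kappa_0=\beta$ and $\kappa_1=\alpha$,
$$
d_0'(0)=\lambda_0(\alpha-\beta)-\beta^2=-\beta^4/\alpha^2<0.
$$
As $M\to\infty$, the stay in state $1$ becomes instantaneous, and the probability of a jump $1\to0$ or $2\to1$ before any fixed time tends to $0$. So $d_0\Rightarrow\bar d$, where $\bar d$ is the lifetime density of the following two-state chain. Its initial state has killing rate $\beta$, and it moves at rate $\lambda_0$, without return, to a state with killing rate $\alpha+\beta$. We have
$$
\bar d\,'(0)=\lambda_0\alpha-\beta^2=\beta^3/\alpha>0.
$$
By Lemma 2.1(iii), for large $M$ the derivative $d_0'$ is positive at some positive time. It is negative near $0$, and negative again later because $d_0\to0$. So $Z(d_0')\ge2$, and (3.3) gives the same for every $n\ge1$. The numbers of modes follow from Lemma 3.1. $\square$
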